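# Worst-case ratios of semidefinite and linear programming bounds for ℓ₁-constrained nonconvex quadratic optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Xia proved that, for maximizing a quadratic form in $n$ variables over the $\ell_1$ unit ball, the direct semidefinite programming (SDP) bound equals the optimal d.c. bound and is dominated by the doubly nonnegative bound. We make this comparison quantitative. If the form has $p\ge1$ positive and $q$ negative eigenvalues and $m=\min\{p,q+1\}$, all three bounds are within the factor $m(n+1-m)/n$ of the optimum. For the direct bound, this is sharp up to an absolute constant for every inertia. We then consider matrices with nonnegative off-diagonal entries, for which the direct bound was once conjectured to be exact. We show that it can be too large by a factor $n^{1-\varepsilon}$, for any fixed $\varepsilon>0$. For the same class we construct a polynomial-time bound with ratio at most $\sqrt n$, and we extend the construction to sparse principal component analysis.

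**Keywords.** Quadratic programming, semidefinite programming, $\ell_1$ unit ball, approximation ratio, sparse principal component analysis.

**Mathematics Subject Classification.** 90C20, 90C22, 90C26.

## 1. Introduction

A dominance theorem tells us which of two relaxations is tighter, but not whether either is close to the optimal value. We study the latter question for

$$\mathrm{QPL1}(Q):\qquad \max\{x^TQx:\ \|x\|_1\le1\},$$

where $Q$ is a symmetric $n\times n$ matrix. The direct SDP relaxation, studied by Nesterov [15] and by Pinar and Teboulle [16], is

$$\mathrm{SDP_{L1}}(Q):\qquad \max\{Q\bullet X:\ 0\preceq X\preceq \mathrm{Diag}(w),\ w\in\Delta_n\},$$

where $\Delta_n$ is the standard simplex. Put $A=[I\ \ {-I}]$ and $\widetilde Q=A^TQA$. The substitution $x=Ay$ turns QPL1($Q$) into the maximization of $y^T\widetilde Qy$ over $\Delta_{2n}$. This leads to the optimal d.c. relaxation $\mathrm{DC}(\widetilde Q)$ of Anstreicher and Burer [2] and to the doubly nonnegative relaxation [7]

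$$\mathrm{DNN}(\widetilde Q):\qquad \max\{\widetilde Q\bullet Y:\ e^TYe=1,\ Y\succeq0,\ Y\ge0\}.$$

With $v(\cdot)$ denoting the optimal value, Xia [18, Thm. 2.2] proved that

$$v(\mathrm{SDP_{L1}}(Q))=v(\mathrm{DC}(\widetilde Q))\ge v(\mathrm{DNN}(\widetilde Q))\ge v(\mathrm{QPL1}(Q)).\tag{1.1}$$

If $Q\preceq0$, all these values vanish. Otherwise, scaling a leading eigenvector into the ball gives

$$v(\mathrm{SDP_{L1}}(Q))\le\lambda_{\max}(Q)\le n\,v(\mathrm{QPL1}(Q)).\tag{1.2}$$

The factor $n$ is the best general guarantee that we know of in the literature; see also [4]. Xia, Gong and Han [19] tightened $\mathrm{DNN}(\widetilde Q)$ without giving a ratio. Bandeira, Mixon and Steinerberger [5] used random sign matrices to obtain a gap of order $\sqrt n$ for the weaker relaxation with constraints $X\succeq0$, $\sum_{ij}|X_{ij}|\le1$.

On the complexity side, Bhattiprolu [6] excluded polynomial-time ratios $2^{\log^{1-\varepsilon}n}$, unless NP has randomized quasipolynomial-time algorithms. Chen and Xia [8] showed that the problem is polynomially solvable when $Q$ has one positive eigenvalue and NP-hard when it has two.

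Pinar and Teboulle conjectured that the direct bound is exact when $Q_{ij}\ge0$ for all $i\ne j$. This was disproved in [18] without an estimate of the gap; see also the numerical example in [7]. Hsia [12] showed that the problem remains NP-hard in this class.

We strengthen (1.1) in three ways.

* For every $Q\not\preceq0$, we bound the ratio between the two ends of (1.1) in terms of the inertia of $Q$ (Theorem 2.2). The bound has the right order for every inertia (Proposition 2.3).
* For nonnegative off-diagonal entries, we insert into (1.1) a new polynomial-time bound whose ratio is at most $\sqrt n$ (Theorem 2.5).
* In the same class, the worst-case ratio is $n^{1-o(1)}$ for the direct and d.c. bounds and $n^{1/2-o(1)}$ for the new bound (Theorem 2.7).

These results are proved in Section 2. Section 3 treats sparse principal component analysis (PCA) under the same sign condition, and Section 4 concludes.

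We write $e$ for the all-ones vector, $e_i$ for the $i$th unit vector, and $Q\bullet X=\mathrm{trace}(QX)$. The relation $\ge$ is entrywise, $\succeq$ is the semidefinite order, and $\circ$ is the entrywise product. The number of nonzero entries of $x$ is $\mathrm{Card}(x)$.

## 2. Bounds for QPL1(Q)

We begin with arbitrary matrices and then turn to the class of Pinar and Teboulle.

### 2.1. The direct SDP bound and the inertia of Q

Our tool is an exact decomposition of a projection into sparse rank-one terms. The first identity below is a classical consequence of the Cauchy–Binet formula, familiar from determinantal measures [14].

**Lemma 2.1.** *Let $P$ be an $n\times n$ orthogonal projection of rank $r\ge1$. There are vectors $z_J$, indexed by the sets $J\subseteq\{1,\dots,n\}$ of size $n-r+1$, such that $z_J$ is supported in $J$ and*

$$\sum_Jz_Jz_J^T=P,\qquad \sum_{J\ni i}\|z_J\|_2^2=r-(r-1)P_{ii}\quad(i=1,\dots,n).\tag{2.1}$$

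*Proof.* Let the $n-r$ columns of $W$ be an orthonormal basis of $\ker P$. Define $z_J$ by $z_J^Tx=\det[x\ \ W]_J$, where the subscript selects rows. By the Cauchy–Binet formula,

$$\sum_J(z_J^Tx)^2=\det\big([x\ \ W]^T[x\ \ W]\big)=\|x\|_2^2-\|W^Tx\|_2^2=x^TPx.$$

This is the first identity.

For $|K|=n-r$, put $\pi(K)=(\det W_K)^2$, an empty determinant being $1$. Then $\sum_K\pi(K)=1$, and $(z_J)_j^2=\pi(J\setminus\{j\})$ for $j\in J$. The diagonal of the first identity gives $\sum_{K\not\ni i}\pi(K)=P_{ii}$. Therefore

$$\sum_{J\ni i}\|z_J\|_2^2=\sum_K\pi(K)\,\big|\{j\notin K:\ i\in K\cup\{j\}\}\big|=r(1-P_{ii})+P_{ii}.\qquad\square$$

**Theorem 2.2.** *Suppose that $Q$ has $p\ge1$ positive and $q$ negative eigenvalues, and let $m=\min\{p,q+1\}$. Then*

$$v(\mathrm{SDP_{L1}}(Q))\le\min\left\{\frac{m(n+1-m)}{n},\ 1+\frac2\pi(p-1)\right\}v(\mathrm{QPL1}(Q)).\tag{2.2}$$

*In particular, all the values in (1.1) coincide if $m=1$, and their ratios never exceed $(n+1)^2/(4n)$.*

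*Proof.* Let $(X,w)$ be optimal for $\mathrm{SDP_{L1}}(Q)$ and put $D=\mathrm{Diag}(\sqrt w)$. The rows and columns of $X$ with $w_i=0$ vanish, so $X=DMD$ for some $0\preceq M\preceq I$. Hence $Q\bullet X$ is at most the sum of the positive eigenvalues of $DQD$.

The matrix $DQD$ has at most $p$ positive and at most $q$ negative eigenvalues. Let $r\in\{p,n-q\}$, and let $P$ project onto $r$ orthonormal eigenvectors belonging to its $r$ largest eigenvalues. These include all the positive eigenvalues and no negative one. Thus

$$v(\mathrm{SDP_{L1}}(Q))\le (DQD)\bullet P.\tag{2.3}$$

By Lemma 2.1 and homogeneity,

$$(DQD)\bullet P=\sum_J(Dz_J)^TQ(Dz_J)\le\Gamma\,v(\mathrm{QPL1}(Q)),\qquad \Gamma:=\sum_J\|Dz_J\|_1^2.$$

Put $t=\sum_iw_iP_{ii}$. Applying the Cauchy–Schwarz inequality in two different ways and using (2.1), we get

$$\Gamma\le(n-r+1)\sum_J\|Dz_J\|_2^2=(n-r+1)t,$$

$$\Gamma\le\sum_J\Big(\sum_{i\in J}w_i\Big)\|z_J\|_2^2=r-(r-1)t.$$

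Multiply the first inequality by $r-1$ and the second by $n-r+1$, and add. This gives $n\Gamma\le r(n-r+1)$. Taking $r=p$ if $m=p$, and $r=n-q$ otherwise, proves the first estimate in (2.2).

For the second estimate we use Gaussian rounding, in the spirit of [15]. If $\xi,\xi'$ are jointly Gaussian standard variables with correlation $\rho$, then

$$\mathbb E|\xi\xi'|\le\frac2\pi+\Big(1-\frac2\pi\Big)\rho^2.$$

Indeed, the Hermite expansion of $|\cdot|$ writes the left side as $\sum_{j\ge0}c_j\rho^{2j}$, with $c_j\ge0$, $c_0=2/\pi$ and $\sum_jc_j=1$.

Take $r=p$, and let $g$ be a centered Gaussian vector with covariance $P$. Summing only over indices with $P_{ii}>0$, we obtain

$$\mathbb E\|Dg\|_1^2\le\frac2\pi\Big(\sum_i\sqrt{w_iP_{ii}}\Big)^2+\Big(1-\frac2\pi\Big)\sum_{i,j}\sqrt{\frac{w_iw_j}{P_{ii}P_{jj}}}\,P_{ij}^2.$$

The squared sum is at most $\mathrm{trace}(P)=p$. By the arithmetic–geometric mean inequality, the double sum is at most $\sum_i(w_i/P_{ii})\sum_jP_{ij}^2\le1$. Finally,

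$$(DQD)\bullet P=\mathbb E\,(Dg)^TQ(Dg)\le v(\mathrm{QPL1}(Q))\,\mathbb E\|Dg\|_1^2,$$

and (2.3) completes the proof. □

**Proposition 2.3.** *For $p\ge1$ and $p+q\le n$, let $\gamma(n,p,q)$ be the supremum of $v(\mathrm{SDP_{L1}}(Q))/v(\mathrm{QPL1}(Q))$ over all $Q$ of order $n$ with $p$ positive and $q$ negative eigenvalues. Let $m=\min\{p,q+1\}$.*

1. *There is an absolute constant $c>0$ such that $cm\le\gamma(n,p,q)\le m$.*
2. *For every $p$, we have $\frac2\pi p\le\sup_{n,q}\gamma(n,p,q)\le\frac2\pi p+1-\frac2\pi$.*
3. *For $n\ge3$, we have $\gamma(n,n-1,1)=2(n-1)/n$.*

*Proof.* The upper bounds follow from Theorem 2.2.

For the first two lower bounds we use a standard penalty construction; see, e.g., [6]. Let $E\subset\mathbb R^N$ be a subspace of dimension $j\ge1$ on which $\|x\|_1^2\ge\kappa N\|x\|_2^2$. Let $P$ project onto $E$, and put $Q_\alpha=P-\alpha(I-P)$ for $\alpha>0$. The feasible point $(P/N,e/N)$ gives $v(\mathrm{SDP_{L1}}(Q_\alpha))\ge j/N$. Every maximizer of $\mathrm{QPL1}(Q_\alpha)$ satisfies $\alpha\|(I-P)x\|_2^2\le1$. By compactness,

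$$\limsup_{\alpha\to\infty}v(\mathrm{QPL1}(Q_\alpha))\le\frac1{\kappa N}.$$

Hence $\gamma(N,j,N-j)\ge\kappa j$.

Kashin's theorem [13] provides such a subspace with $N=2j$, for every $j\geq 1$, with an absolute constant $\kappa>0$. If $m\ge2$, take $j=m-1$ and append a diagonal block to reach the prescribed order and inertia. When the positive entries of this block are small enough, the optimal value does not change and the SDP value does not decrease. The case $m=1$ is trivial. This proves (1).

For (2), let $E$ be the range of an $N\times p$ standard Gaussian matrix $G$. By the uniform law of large numbers, $\|Gu\|_1/N\to\sqrt{2/\pi}$ and $\|Gu\|_2^2/N\to1$ almost surely, uniformly over unit vectors $u$. So $\kappa$ can be taken arbitrarily close to $2/\pi$.

For (3), take $Q=I-ee^T$. If $x_+$ and $x_-$ are the positive and negative parts of a feasible $x$, then

$$x^TQx=-2\sum_{i<j}x_ix_j\le2\|x_+\|_1\|x_-\|_1\le\tfrac12.$$

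The point $X=(I-ee^T/n)/n$, $w=e/n$ is feasible for the relaxation and has value $(n-1)/n$. □

### 2.2. A bound with ratio √n

In the rest of Section 2 we make the following assumption. Its second part only excludes the trivial case.

**Assumption 2.4.** $Q_{ij}\ge0$ for all $i\ne j$, and $\Lambda:=\lambda_{\max}(Q)>0$.

For $a=1,\dots,n$, consider the linear program

$$\mathrm{LP}_a(Q):\qquad\max\{t:\ Qy\ge te_a,\ \ \Lambda y_a\ge t,\ \ y\in\Delta_n\}.$$

By the Perron–Frobenius theorem there is $u\in\Delta_n$ with $Qu=\Lambda u$, so $(y,t)=(u,0)$ is feasible. Define

$$\beta(Q)=\max_av(\mathrm{LP}_a(Q)),\qquad b(Q)=\min\{\beta(Q),\,v(\mathrm{DNN}(\widetilde Q))\}.$$

Solving one linear program for each candidate large coordinate is a known way to search for sparse vectors in a subspace; see [9]. Here the subspace is replaced by the cone $\{y\ge0:\ Qy\ge0\}$. This cone contains an optimal solution, and on it every term of $y^TQy=\sum_iy_i(Qy)_i$ is nonnegative.

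**Theorem 2.5.** *Under Assumption 2.4,*

$$v(\mathrm{SDP_{L1}}(Q))=v(\mathrm{DC}(\widetilde Q))\ge v(\mathrm{DNN}(\widetilde Q))\ge b(Q)\ge v(\mathrm{QPL1}(Q))\ge\frac{b(Q)}{\sqrt n}.$$

*Moreover, if $y$ attains $\beta(Q)$, then one of the feasible points $y$ and $u$ has objective value at least $\beta(Q)/\sqrt n$.*

*Proof.* Write $v^*=v(\mathrm{QPL1}(Q))>0$. Taking absolute values of the coordinates does not decrease the objective. Hence there is a maximizer $x\in\Delta_n$, as in [18, Prop. 2.4].

The first-order conditions make $(Qx)_i$ constant on the support of $x$, and this constant is $x^TQx=v^*$. If $x_i=0$, then $(Qx)_i=\sum_{j\ne i}Q_{ij}x_j\ge0$. Let $x_a$ be a largest coordinate. Then

$$Qx\ge v^*e_a,\qquad v^*\le\Lambda\|x\|_2^2\le\Lambda x_a.$$

So $(x,v^*)$ is feasible for $\mathrm{LP}_a(Q)$, and $\beta(Q)\ge v^*$. Together with (1.1), this proves all of the chain except its last inequality.

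Now let $(y,t)$ be feasible for some $\mathrm{LP}_a(Q)$ with $t=\beta(Q)>0$. Then

$$y^TQy\ge ty_a\ge\frac{t^2}\Lambda,\qquad u^TQu=\Lambda\|u\|_2^2\ge\frac\Lambda n.$$

The product of these two positive values is at least $t^2/n$. So the larger one is at least $t/\sqrt n\ge b(Q)/\sqrt n$. □

The number $\beta(Q)$ and the two feasible points require one eigenvector computation and $n$ linear programs. For rational data, one can replace $\Lambda$ by a rational upper estimate and $u$ by a rational approximation, at an arbitrarily small relative loss in the ratio. The result also applies if Assumption 2.4 holds after changing the signs of some variables.

### 2.3. The worst case under Assumption 2.4

We next show that Assumption 2.4 does not improve the exponent in (1.2) for the direct bound. The examples are graphs that have many eigenvalues exceeding the spectral radius of every small subgraph.

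The following lemma combines an edge decomposition of the kind used in [11] with a Faber–Krahn type estimate for trees; compare [10].

**Lemma 2.6.** *Let $h>1$, let $L\ge1$ be an integer, and put $\theta=\pi/(2L+2)$. Suppose that a graph has at most $h^{L/2}$ vertices and maximum degree at most $h$, and that every set of $j$ vertices spans at most $4j/3$ edges. Then its largest adjacency eigenvalue is at most $2\sqrt h\cos\theta+9$.*

*Proof.* We first claim that every subgraph with an edge has either an edge with an endpoint of degree one, or an edge whose endpoints both have degree at most $8$. Suppose not, and let the subgraph have $f$ edges and $j$ nonisolated vertices. The vertices of degree between $2$ and $8$ are pairwise nonadjacent, so there are at most $f/2$ of them. There are at most $2f/9$ vertices of larger degree. Thus $j\le13f/18<3f/4$, a contradiction.

Delete such edges one at a time until none remain. The edges of the first kind form a forest $F$, because the first deleted edge of a cycle has no endpoint of degree one. The remaining edges form a graph of maximum degree at most $8$: when the first of them at a given vertex is deleted, that vertex has at most $8$ edges left. It therefore suffices to bound the largest eigenvalue of $F$ by $2\sqrt h\cos\theta+1$.

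Root each tree of $F$. The *level* of a vertex is the least integer $\ell\ge1$ such that its subtree has at most $h^{\ell/2}$ vertices. All levels are at most $L$, and the subtree of a vertex of level $\ell$ has at least $h^{(\ell-1)/2}$ vertices. So a vertex of level $\ell$ has at most $\sqrt h$ children of level $\ell$, and its other children have smaller level.

Put $\alpha_\ell=\sin(\ell\theta)/\sin((\ell+1)\theta)$. Then

$$0=\alpha_0<\alpha_1<\dots<\alpha_L\le1,\qquad \alpha_{\ell-1}+\alpha_\ell^{-1}=2\cos\theta\quad(1\le\ell\le L).$$

For each vertex $j$ of level $\ell$ with parent $i$, use

$$2x_ix_j\le\frac{\alpha_\ell}{\sqrt h}\,x_i^2+\frac{\sqrt h}{\alpha_\ell}\,x_j^2.$$

After summing over the edges of $F$, the total coefficient of the squared coordinate of a vertex of level $\ell$ is at most

$$\frac{\sqrt h}{\alpha_\ell}+\frac{h\alpha_{\ell-1}+\sqrt h}{\sqrt h}=2\sqrt h\cos\theta+1.\qquad\square$$

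**Theorem 2.7.** *For every $\varepsilon>0$ and all sufficiently large $n$, there is a matrix $Q$ of order $n$ satisfying Assumption 2.4 such that*

$$\frac{v(\mathrm{SDP_{L1}}(Q))}{v(\mathrm{QPL1}(Q))}\ge n^{1-\varepsilon},\qquad \frac{v(\mathrm{DNN}(\widetilde Q))}{v(\mathrm{QPL1}(Q))}\ge\frac{b(Q)}{v(\mathrm{QPL1}(Q))}\ge n^{1/2-\varepsilon}.$$

*Proof.* Fix an integer $R\ge\max\{7,7/\varepsilon\}$, and put

$$d=n^{1/R},\quad s=\frac n{d^5},\quad h=d+d^{2/3},\quad\theta=\frac\pi{4R+2},\quad\eta=\frac{1-\cos\theta}2.$$

Below, $c_1,c_2,c_3$ are positive constants depending only on $R$, and $n$ is large.

Let $B$ be the adjacency matrix of a random graph on $n$ vertices whose edges are present independently with probability $d/n$. With probability tending to one:

* (i) all degrees lie between $d/2$ and $h$;
* (ii) every set of $j\le s$ vertices spans at most $4j/3$ edges;
* (iii) at least $c_1n$ eigenvalues of $B$ exceed $(2-\eta)\sqrt d$.

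Property (i) follows from Chernoff's inequality. Property (iii) follows from the semicircle law [17]: if $d\to\infty$ and $d=o(n)$, the empirical eigenvalue distribution of $B/\sqrt d$ converges in probability to the semicircle distribution on $[-2,2]$. For (ii), let $j\le s$ and $f=\lceil4j/3\rceil$. The probability that some $j$ vertices span at least $f$ edges is at most

$$\binom nj\binom{j(j-1)/2}{f}\Big(\frac dn\Big)^f\le\Big(\frac{3n}j\Big)^j\Big(\frac{2jd}n\Big)^{4j/3}\le(8d^{-1/3})^j.$$

The sum of these bounds over $j\ge1$ tends to zero.

Fix a graph with properties (i)–(iii), and define

$$Q=B-\lambda I,\qquad\lambda=(2-2\eta)\sqrt d=(1+\cos\theta)\sqrt d.$$

By (iii), Assumption 2.4 holds.

*The optimal value.* Apply Lemma 2.6 with $L=2R$. Every principal submatrix of $B$ of order at most $s$ has largest eigenvalue at most $2\sqrt h\cos\theta+9\le\lambda$.

Let $x\in\Delta_n$ be a maximizer. As in [5], we separate large and small coordinates. Write $x=x'+x''$, where $x'$ keeps the coordinates larger than $1/s$. Then $\mathrm{Card}(x')\le s$ and $\|Bx''\|_\infty\le h/s$, so

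$$x^TBx=x'^TBx'+(2x'+x'')^TBx''\le\lambda\|x\|_2^2+\frac{2h}s.$$

Consequently,

$$0<v(\mathrm{QPL1}(Q))\le\frac{4d^6}n.\tag{2.4}$$

*The direct bound.* Let $P$ project onto the span of the eigenvectors in (iii). Then $Q\bullet P\ge c_2n\sqrt d$. The feasible point $(P/n,e/n)$ gives

$$v(\mathrm{SDP_{L1}}(Q))\ge c_2\sqrt d.\tag{2.5}$$

*The doubly nonnegative bound.* Put

$$Z=\tfrac12\big(n^{-1/2}ee^T+n^{1/2}P\circ P\big).$$

The Schur product theorem gives $Z\succeq0$. Also $Z_{ij}\ge|P_{ij}|$, and $e^TZe\le n^{3/2}$ because $\sum_{ij}P_{ij}^2\le n$. Hence

$$Y=\frac1{4e^TZe}\begin{bmatrix}Z+P&Z-P\\Z-P&Z+P\end{bmatrix}=\frac{[I\ \ I]^TZ\,[I\ \ I]+A^TPA}{4e^TZe}$$

is feasible for $\mathrm{DNN}(\widetilde Q)$. Since $AYA^T=P/(e^TZe)$,

$$v(\mathrm{DNN}(\widetilde Q))\ge c_2\sqrt{d/n}.\tag{2.6}$$

*The linear programming bound.* Fix a vertex $a$ and put $\rho=6/\sqrt d<1$. Let $y_i=\rho^{\mathrm{dist}(a,i)}$, with $y_i=0$ outside the component of $a$. Every neighbor $j$ of $i$ satisfies $y_j\ge\rho y_i$. By (i), $By\ge3\sqrt d\,y$, and thus $Qy\ge\sqrt d\,y$. In particular, $\Lambda\ge\sqrt d$. Since $d^R=n$ and $h\le2d$,

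$$\|y\|_1\le\sum_{j=0}^R(h\rho)^j+n\rho^R\le3\cdot12^R\sqrt n.$$

As $y_a=1$, the pair $(y/\|y\|_1,\ \sqrt d/\|y\|_1)$ is feasible for $\mathrm{LP}_a(Q)$. Therefore

$$\beta(Q)\ge c_3\sqrt{d/n}.\tag{2.7}$$

Divide (2.5)–(2.7) by (2.4). Since $d^6=o(n^\varepsilon)$, the theorem follows. □

By (1.2) and Theorem 2.5, the exponent $1$ for the direct bound and the exponent $1/2$ for $b(Q)$ are both exact.

## 3. Bounds for sparse PCA

For a positive integer $k$, consider the sparse PCA problem and its $\ell_1$ relaxation:

$$\mathrm{PCA}_k(Q):\quad\max\{x^TQx:\ \|x\|_2=1,\ \mathrm{Card}(x)\le k\},$$

$$\mathrm{QPL2L1}_k(Q):\quad\max\{x^TQx:\ \|x\|_2=1,\ \|x\|_1^2\le k\}.$$

For $Q$ with nonnegative off-diagonal entries, the construction of Section 2.2 suggests the Collatz–Wielandt type quantity

$$\mu_k(Q)=\max\{\mu:\ Qy\ge\mu y,\ \ y\in\Delta_n,\ \ \max_ay_a\ge1/k\}.$$

It can be computed to any accuracy by bisection on $\mu$, with $n$ linear feasibility problems per step.

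The next theorem shows that $\mu_k(Q)$ is reached by a vector whose $\ell_1$ budget is independent of $n$. Local procedures with related aims appear in [1, 3], where the guarantees allow a loss in density or expansion.

**Theorem 3.1.** *Suppose that $Q_{ij}\ge0$ for all $i\ne j$. Then*

$$v(\mathrm{PCA}_k(Q))\le\mu_k(Q)\le v(\mathrm{QPL2L1}_{k^2}(Q)).$$

*Moreover, let $\omega=\max_i(Qe)_i$ and $0<\varepsilon\le1$. Thresholding a vector that attains $\mu_k(Q)$ yields $z\ne0$ with*

$$\mathrm{Card}(z)\le\frac{4k^2}\varepsilon,\qquad\frac{z^TQz}{\|z\|_2^2}\ge\mu_k(Q)-\varepsilon\big(\omega-\mu_k(Q)\big).$$

*Proof.* The problem $\mathrm{PCA}_k(Q)$ has a maximizer $x\ge0$. On its support, $(Qx)_i=v(\mathrm{PCA}_k(Q))\,x_i$. Outside its support, $(Qx)_i\ge0$. The largest coordinate of $x/\|x\|_1$ is at least $1/k$. This proves the first inequality.

Let $y$ attain $\mu=\mu_k(Q)$. Then $y^TQy\ge\mu\|y\|_2^2$ and $\|y\|_1^2\le k^2\|y\|_2^2$, which proves the second inequality. Also $\mu\le e^TQy\le\omega$.

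Put $\tau=\varepsilon/(4k^2)$ and $z=(y-\tau e)_+$. Then

$$\mathrm{Card}(z)\le1/\tau,\qquad\|z\|_1\le1,\qquad\|z\|_2\ge1/(2k).$$

The matrix $H=\mu I-Q$ has nonpositive off-diagonal entries, and $Hy\le0$. We have $z\ge y-\tau e$, with equality on the support of $z$. For $i$ in that support, it follows that

$$(Hz)_i\le\big(H(y-\tau e)\big)_i\le\tau(\omega-\mu).$$

Hence $z^THz\le\tau(\omega-\mu)\le\varepsilon(\omega-\mu)\|z\|_2^2$. □

For example, if $-Q$ is a graph Laplacian, then $\omega=0$. The theorem then gives a vector with at most $4k^2/\varepsilon$ nonzero entries whose Laplacian Rayleigh quotient is at most $1+\varepsilon$ times the minimum over $k$-sparse vectors.

## 4. Conclusion

For matrices with $p\ge1$ positive and $q$ negative eigenvalues, the worst-case ratio of the direct SDP bound, and hence of the optimal d.c. bound, has order $\min\{p,q+1\}$. For matrices with nonnegative off-diagonal entries, these bounds can still be too large by a factor $n^{1-o(1)}$. In that class, $n$ linear programs and one eigenvector give ratio $\sqrt n$.

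Two questions remain. We do not know whether $\mathrm{DNN}(\widetilde Q)$ alone has ratio $n^{1/2+o(1)}$ under Assumption 2.4; Theorem 2.7 shows that no smaller exponent is possible. We also do not know whether, without the sign condition, some polynomial-time bound has ratio $n^{1-c}$ for a constant $c>0$.
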